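\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem*{assertion}{Assertion A}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\x}{{\bm x}}
\newcommand{\y}{{\bm y}}
\newcommand{\e}{{\bm e}}
\newcommand{\w}{{\bm w}}
\newcommand{\bu}{{\bm u}}
\newcommand{\bb}{{\bm b}}
\newcommand{\bc}{{\bm c}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sgn}{sign}

\title{\uppercase{Short proofs and a counterexample for two CSCS-based
iteration methods for absolute value equations}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

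\begin{abstract}
Gu, Huang, Li, Wang and Li proposed the Picard-CSCS and the nonlinear
CSCS-like iteration methods for absolute value equations (AVEs) with a
Toeplitz matrix, and stated one convergence theorem for each. We prove the
Picard-CSCS theorem at full strength in a few lines, from the contraction
principle and the triangle inequality. The theorem on the nonlinear
CSCS-like method, which is their principal result, cannot be proved at full
strength, because it is false. We construct a real system of order eight
that satisfies all its hypotheses, while the iteration has cycles of period
three arbitrarily close to the solution. We also prove a corrected theorem
without nonsmooth analysis. It contains the original statement for solutions
with no zero component, and the whole of the norm criterion that was
deduced from that statement.
\end{abstract}

\noindent\textbf{Keywords} Absolute value equation, CSCS-based iteration,
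Toeplitz matrix, point of attraction, joint spectral radius.

\noindent\textbf{MSC} 65H10, 65F10, 15B05.

\section{Introduction}
This paper concerns the convergence of two solvers for the system of
absolute value equations (AVEs)
\begin{equation}
A\x-|\x|=\bb,\qquad A\in\mathbb{C}^{n\times n},\quad \x,\bb\in\mathbb{C}^n,
\label{ave}
\end{equation}
in which $A$ is a Toeplitz matrix and $|\x|$ is the vector of the moduli of
the entries of $\x$. Real AVEs are closely tied to linear complementarity
problems \cite{MM}; see \cite{HMHKP} for a survey of their theory and
numerical solution.

One family of solvers comes from matrix splittings. Bai and Yang \cite{BY}
used the Hermitian and skew-Hermitian splitting (HSS) to build the Picard-HSS
and the nonlinear HSS-like methods for weakly nonlinear systems. These were
carried over to AVEs in \cite{Sal} and \cite{ZQ,Zha}, respectively. For
Toeplitz matrices, Gu, Huang, Li, Wang and Li \cite{Gu} replaced HSS by Ng's
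circulant and skew-circulant splitting (CSCS) \cite{Ng}. They stated a global
convergence theorem for the Picard-CSCS method \cite[Theorem 3.1]{Gu}, a local
one for the nonlinear CSCS-like method \cite[Theorem 3.2]{Gu}, and a norm
criterion derived from the latter \cite[Corollary 3.1]{Gu}.

The proof of the first theorem in \cite{Gu} expands the inner iteration as a
matrix geometric sum and then evaluates that sum. It also calls on the
solvability theorem of \cite{MM} and the convergence theorem of \cite{Ng}.
The analogous result for the Picard-SHSS method is proved in the same way
\cite{MXW}. We need neither the sum nor those two theorems. It is enough to
compare the inner iterate with the exact outer step, a familiar device for
two-stage iterations (cf.\ \cite{Nic}).

The second theorem is the one emphasized in \cite{Gu}. It rests on
\cite[Proposition 3.1]{Gu}, attributed there to Zhang \cite{Zha}, according to
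which a fixed point of a semismooth map attracts nearby iterates if every
limiting Jacobian has spectral radius below one. In piecewise-linear dynamics,
however, it is known that stable pieces can produce an unstable fixed point.
This is the ``dangerous border-collision bifurcation'' of Hassouneh, Abed and
Nusse \cite{HAN}; see also Simpson \cite{Sim}. That fact does not by itself
decide the theorem. The CSCS-like map has a special structure, the hypothesis
covers all pairs of sign patterns in the two half-steps, and an orbit that
leaves a neighborhood of the solution might still converge later. We show that
the theorem is nevertheless false, by constructing exact cycles. We know of no
earlier counterexample to it. Accordingly, what we prove for the nonlinear
CSCS-like method is a corrected statement, together with
\cite[Corollary 3.1]{Gu} at full strength.

Section \ref{sec2} collects two elementary facts and recalls the CSCS
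iteration. The convergence proofs occupy Section \ref{sec3}, and the
counterexample Section \ref{sec4}. Section \ref{sec5} summarizes the outcome.

\section{Preliminaries}
\label{sec2}
We write $\iota=\sqrt{-1}$ and $y^+=\max\{y,0\}$, and $\rho(\cdot)$ is the
spectral radius.

\subsection{Preliminary results}
For $\x^*\in\mathbb{R}^n$, let $\Sigma(\x^*)$ be the finite set of diagonal
matrices $F$ with $F_{ii}=\sgn x_i^*$ if $x_i^*\ne0$ and $F_{ii}\in\{1,-1\}$
if $x_i^*=0$. This is the set denoted by $\partial_B|\x^*|$ in \cite{Gu}. Put
$d(\x^*)=\min\{|x_i^*|:x_i^*\neq0\}$, with $d({\bm 0})=\infty$.

\begin{lemma}
\label{lem:sign}
If $\e\in\mathbb{R}^n$ and $\|\e\|_\infty\le d(\x^*)$, then
$|\x^*+\e|-|\x^*|=F\e$ for some $F\in\Sigma(\x^*)$.
\end{lemma}
\begin{proof}
If $x_i^*\ne0$, then $|e_i|\le|x_i^*|$ gives
$|x_i^*+e_i|-|x_i^*|=(\sgn x_i^*)e_i$. If $x_i^*=0$, the difference is
$|e_i|=\pm e_i$.
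\end{proof}

The Schur--Cohn test for cubics will be needed only in Section \ref{sec4}.

\begin{lemma}[{\cite[Section 5.1]{Ela}}]
\label{lem:cubic}
All roots of a real polynomial $c_0\lambda^3+c_1\lambda^2+c_2\lambda+c_3$ with
$c_0>0$ lie in the open unit disc if and only if
\[
|c_1+c_3|<c_0+c_2\quad\text{and}\quad|c_0c_2-c_1c_3|<c_0^2-c_3^2 .
\]
\end{lemma}

\subsection{The CSCS iteration method}
A Toeplitz matrix $A=(a_{j-k})$ has a unique splitting $A=C+S$ in which $C$ is
circulant, $S$ is skew-circulant, and both have diagonal entries $a_0/2$. The
remaining entries of their first columns are $(a_j+a_{j-n})/2$ and
$(a_j-a_{j-n})/2$, $1\le j<n$, respectively. As in \cite{Gu}, \emph{we assume
throughout that $C$ and $S$ are positive definite}, in the sense that their
eigenvalues have positive real parts, and that $\sigma>0$.

\medskip
\noindent\textbf{Algorithm 1 The CSCS iteration method} \cite{Ng}.\\
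{\it To solve $A\y=\bc$, choose $\y^{(0)}$ and, for $\ell=0,1,\ldots$, solve
\[
\begin{cases}
(\sigma I+C)\y^{(\ell+\frac12)}=(\sigma I-S)\y^{(\ell)}+\bc,\\
(\sigma I+S)\y^{(\ell+1)}=(\sigma I-C)\y^{(\ell+\frac12)}+\bc.
\end{cases}
\]}

Both equations hold when every iterate is replaced by the solution $\y$.
Subtraction therefore gives
\begin{equation}
\y^{(\ell)}-\y=\M(\sigma)^\ell(\y^{(0)}-\y),
\label{lin}
\end{equation}
where
$\M(\sigma)=(\sigma I+S)^{-1}(\sigma I-C)(\sigma I+C)^{-1}(\sigma I-S)$.

\section{Convergence of the two CSCS-based iteration methods}
\label{sec3}

\subsection{The Picard-CSCS iteration method}
\noindent\textbf{Algorithm 2 The Picard-CSCS iteration method} \cite{Gu}.\\
{\it Choose $\x^{(0)}\in\mathbb{C}^n$ and positive integers $l_0,l_1,\ldots$.
For each $k\ge0$, run Algorithm 1 with $\bc=|\x^{(k)}|+\bb$ and
$\y^{(0)}=\x^{(k)}$, and set $\x^{(k+1)}=\y^{(l_k)}$.}
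\medskip

The following is \cite[Theorem 3.1]{Gu}.

\begin{theorem}
\label{thm:picard}
Let $\eta=\|A^{-1}\|_2<1$. Then \eqref{ave} has a unique solution
$\x^*\in\mathbb{C}^n$. If $N$ is a natural number with
\[
\|\M(\sigma)^s\|_2<\frac{1-\eta}{1+\eta}\quad\text{for all }s\ge N,
\]
and $\liminf_{k\to\infty}l_k\ge N$, then Algorithm 2 converges to $\x^*$ from
every $\x^{(0)}\in\mathbb{C}^n$.
\end{theorem}
\begin{proof}
The map $\Phi(\x)=A^{-1}(|\x|+\bb)$ is $\eta$-Lipschitz on $\mathbb{C}^n$. By
the contraction principle it has a unique fixed point $\x^*$, which is the
unique solution of \eqref{ave}.

Let $\varepsilon_k=\|\x^{(k)}-\x^*\|_2$ and $\y=\Phi(\x^{(k)})$. Then
$\|\y-\x^*\|_2\le\eta\varepsilon_k$, and hence
$\|\x^{(k)}-\y\|_2\le(1+\eta)\varepsilon_k$. By \eqref{lin},
$\x^{(k+1)}=\y+\M(\sigma)^{l_k}(\x^{(k)}-\y)$, so
\[
\varepsilon_{k+1}\le\bigl(\eta+(1+\eta)\|\M(\sigma)^{l_k}\|_2\bigr)\varepsilon_k .
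\]
Since $\|\M(\sigma)^N\|_2<1$, the powers of $\M(\sigma)$ tend to zero and
$\mu=\max_{s\ge N}\|\M(\sigma)^s\|_2$ exists. For all large $k$ we have
$l_k\ge N$, and the factor above is at most $\eta+(1+\eta)\mu<1$.
\end{proof}

\noindent\textbf{Remark}. Such an $N$ always exists, by the argument of
\cite{Ng}. The matrix $\M(\sigma)$ is similar to the product of
$(\sigma I-C)(\sigma I+C)^{-1}$ and $(\sigma I-S)(\sigma I+S)^{-1}$. These two
matrices are normal, with eigenvalues $(\sigma-\lambda)/(\sigma+\lambda)$,
$\re\lambda>0$. So both have $2$-norm below one, and $\M(\sigma)^s\to0$.

\subsection{The nonlinear CSCS-like iteration method}
\noindent\textbf{Algorithm 3 The nonlinear CSCS-like iteration method}
\cite{Gu}.\\
{\it Choose $\x^{(0)}$ and, for $k=0,1,\ldots$, solve
\begin{equation}
\begin{cases}
(\sigma I+C)\x^{(k+\frac12)}=(\sigma I-S)\x^{(k)}+|\x^{(k)}|+\bb,\\
(\sigma I+S)\x^{(k+1)}=(\sigma I-C)\x^{(k+\frac12)}+|\x^{(k+\frac12)}|+\bb.
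\end{cases}
\label{alg3}
\end{equation}}

As in the local analysis of \cite{Gu}, matrices and vectors are now real
unless we say otherwise.

\begin{definition}[\cite{OR}]
A solution $\x^*$ of \eqref{ave} is a \emph{point of attraction} of
Algorithm~3 if $\x^{(k)}\to\x^*$ for all $\x^{(0)}$ in some neighborhood of
$\x^*$.
\end{definition}

Fix a solution $\x^*$. For $F,\tilde F\in\Sigma(\x^*)$, put
\[
\T_1(F)=(\sigma I+S)^{-1}(\sigma I-C+F),\qquad
\T_2(\tilde F)=(\sigma I+C)^{-1}(\sigma I-S+\tilde F),
\]
and let $\mathfrak M$ be the finite set of all matrices
$\M(\sigma;F,\tilde F)=\T_1(F)\T_2(\tilde F)$. In this notation,
\cite[Theorem 3.2]{Gu} reads as follows.

\begin{assertion}
If $\rho(M)<1$ for every $M\in\mathfrak M$, then $\x^*$ is a point of
attraction of Algorithm~3.
\end{assertion}

Section \ref{sec4} disproves this. The member of $\mathfrak M$ that acts on
the error may change from step to step, so one has to control products of
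different members.

\begin{theorem}
\label{thm:local}
Suppose that, for some $m\ge1$ and some submultiplicative norm, every product
of $m$ members of $\mathfrak M$ (repetitions allowed) has norm less than one.
Then $\x^*$ is a point of attraction of Algorithm 3, and the errors decay
geometrically.
\end{theorem}
\begin{proof}
Cutting a product into blocks of length $m$, we obtain $c\ge1$ and
$\theta\in(0,1)$ such that every product of $k$ members of $\mathfrak M$ has
$\infty$-norm at most $c\theta^k$. Let $L\ge1$ bound all the norms
$\|\T_2(\tilde F)\|_\infty$. Write $\e^{(j)}=\x^{(j)}-\x^*$, and take
$cL\|\e^{(0)}\|_\infty\le d(\x^*)$.

Suppose that $\e^{(k)}$ is a product of $k$ members of $\mathfrak M$ applied
to $\e^{(0)}$, as is true for $k=0$. Then $L\|\e^{(k)}\|_\infty\le d(\x^*)$.
Subtract from \eqref{alg3} the same equations for $\x^*$. By Lemma
\ref{lem:sign}, the first gives $\e^{(k+\frac12)}=\T_2(\tilde F)\e^{(k)}$ for
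some $\tilde F\in\Sigma(\x^*)$. Thus $\|\e^{(k+\frac12)}\|_\infty\le d(\x^*)$,
and the second gives $\e^{(k+1)}=\T_1(F)\T_2(\tilde F)\e^{(k)}$ for some
$F\in\Sigma(\x^*)$. By induction,
$\|\e^{(k)}\|_\infty\le c\theta^k\|\e^{(0)}\|_\infty$ for all $k$.
\end{proof}

The hypothesis says that $\mathfrak M$ has joint spectral radius \cite{RS} less
than one, which is the standard stability condition for switched linear
systems. For a general treatment of exponential stability at nonsmooth fixed
points, see \cite[Section 3]{Sim}. Part (b) of the next result is
\cite[Corollary 3.1]{Gu}, whose earlier proof relied on Assertion A.

\begin{corollary}
\label{cor}
The solution $\x^*$ is a point of attraction of Algorithm 3 in each of the
following cases.
\begin{itemize}
\item[(a)] No component of $\x^*$ is zero, and $\rho(M)<1$ for
$M\in\mathfrak M$.
\item[(b)] In some submultiplicative norm, the numbers
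$t_1=\|(\sigma I+S)^{-1}(\sigma I-C)\|$ and
$t_2=\|(\sigma I+C)^{-1}(\sigma I-S)\|$ satisfy $t_1t_2<1$, and for all
$F,\tilde F\in\Sigma(\x^*)$,
\begin{equation}
\delta:=\max\{\|(\sigma I+C)^{-1}\tilde F\|,\|(\sigma I+S)^{-1}F\|\}
<\frac{2-2t_1t_2}{\sqrt{(t_1-t_2)^2+4}+t_1+t_2}.
\label{cond}
\end{equation}
\end{itemize}
\end{corollary}
\begin{proof}
In case (a), $\mathfrak M$ consists of one matrix, whose powers tend to zero,
so Theorem \ref{thm:local} applies with $m$ large. In case (b), the right side
of \eqref{cond} is the positive root $s$ of $(t_1+s)(t_2+s)=1$. Hence
$\|\T_1(F)\T_2(\tilde F)\|\le(t_1+\delta)(t_2+\delta)<1$, and Theorem
\ref{thm:local} applies with $m=1$.
\end{proof}

\noindent\textbf{Remark}. In the $2$-norm, (b) gives more. There
$\delta=\max\{\|(\sigma I+C)^{-1}\|_2,\|(\sigma I+S)^{-1}\|_2\}$, and the two
half-steps of \eqref{alg3} are Lipschitz on $\mathbb{C}^n$ with constants
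$t_2+\delta$ and $t_1+\delta$. Their composition is a contraction fixing
$\x^*$. So Algorithm 3 converges from every initial vector, for complex data
as well.

\section{A counterexample}
\label{sec4}
One zero component in the solution is enough for Assertion A to fail.

\begin{theorem}
\label{thm:counter}
There is a real nonsymmetric $8\times8$ Toeplitz matrix $A$, with $C$ and $S$
positive definite, such that the following hold for
\[
\sigma=\tfrac{17}{14},\qquad \x^*=(1,-1,0,-1,1,-1,-1,-1)^T,\qquad
\bb=A\x^*-|\x^*|.
\]
\begin{itemize}
\item[(i)] $\rho(\M(\sigma;F,\tilde F))<1$ for all
$F,\tilde F\in\Sigma(\x^*)$.
\item[(ii)] Every neighborhood of $\x^*$ contains a cycle of Algorithm 3 of
period three.
\end{itemize}
In particular, $\x^*$ is not a point of attraction.
\end{theorem}

We number the coordinates $0,\ldots,7$ and put $\Omega=\{0,2,4\}$, the set on
which $\x^*$ is nonnegative. A subscript $\Omega$ denotes the corresponding
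subvector or principal submatrix, whose indices we still call $0,2,4$. The
parameters are chosen so that the other five coordinates drop out. Coordinates
$0$ and $4$ then perform a damped rotation through nearly $2\pi/3$, and
coordinate $2$ makes up the loss once in every three steps. Decimals are exact
unless marked by $\approx$.

\begin{proof}
\emph{Step 1: a matrix of order three.} Let
\[
r=-0.4,\qquad t=\sqrt{0.74},\qquad z=r+\iota t .
\]
Then $|z|^2=0.9$ and $z^3=0.824-0.26\,\iota t$. Put
\begin{equation}
q=-\iota/t,\qquad \kappa=(1-z^3)q=0.26-0.176\,\iota/t .
\label{kappa}
\end{equation}
Choose real $\alpha>0$ and $\beta$ with $\iota(\alpha+\iota\beta)^2=\kappa$,
that is, $2\alpha\beta=-0.26$ and $t(\alpha^2-\beta^2)=-0.176$. Define
\[
R=\begin{bmatrix} r&\alpha&t\\ -\beta&r&\alpha\\ -t&-\beta&r\end{bmatrix}.
\]
The characteristic polynomials of $R$, and of $R$ with its middle row and
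column deleted, are
\begin{align*}
\chi(\lambda)&=(\lambda-r)^3+(t^2+2\alpha\beta)(\lambda-r)+t(\alpha^2-\beta^2)
=\lambda^3+1.2\lambda^2+0.96\lambda+0.08,\\
\psi(\lambda)&=(\lambda-r)^2+t^2=\lambda^2+0.8\lambda+0.9 .
\end{align*}

\emph{Step 2: the Toeplitz matrix.} Let $\gamma=1.4$. We first construct a
real, skew-symmetric, skew-circulant matrix $K$ of order eight such that
\begin{equation}
G=(I+K)^{-1}\quad\text{satisfies}\quad
\gamma\bigl((1+\gamma)G_\Omega-I\bigr)=R .
\label{embed}
\end{equation}
The construction is a form of the unitary dilation of a contraction
\cite{Hal}.

Let $Q$ have the entries $Q_{j,j+1}=1$ for $0\le j\le6$ and $Q_{7,0}=-1$, and
zeros elsewhere. It is orthogonal, its eigenvalues are the eight roots of
$\omega^8=-1$, and every polynomial in $Q$ is skew-circulant. Put
\[
P(\omega)=r+\alpha\omega^2+t\omega^4+\beta\omega^6,\qquad
\nu(\omega)=\frac{P(\omega)-0.28}{1.68}.
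\]
Then $P(Q)_\Omega=R$. If $\omega^4=\iota$, then
$P(\omega)=z+\omega^2(\alpha+\iota\beta)=z\pm\sqrt\kappa$. If
$\omega^4=-\iota$, we get the conjugate values. Since $t\approx0.8602$ and
$\sqrt\kappa\approx0.5435-0.1882\iota$, the value of $\nu$ at each of the
eight roots is within $0.01$ of one of the numbers $-0.73\pm0.62\iota$,
$-0.08\pm0.40\iota$. Consequently
\begin{equation}
0<|\nu(\omega)|<1\quad\text{and}\quad|\nu(\omega)+\tfrac12|>\tfrac12
\qquad(\omega^8=-1).
\label{nu}
\end{equation}
Let $f$ be the polynomial of degree at most seven with
\[
f(\omega)=\nu(\omega)\Bigl(1+\iota\,\sgn(\im\omega)
\sqrt{|\nu(\omega)|^{-2}-1}\Bigr)\qquad(\omega^8=-1).
\]
At these eight points,
\[
|f(\omega)|=1,\qquad f(\bar\omega)=\overline{f(\omega)},\qquad
f(\omega)+f(-\omega)=2\nu(\omega).
\]
Hence $f$ has real coefficients, its even part is $\nu$, and $U=f(Q)$ is real
orthogonal. Odd powers of $Q$ vanish on $\Omega\times\Omega$, so
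$0.28I+1.68U_\Omega=R$. Moreover, $-1$ is not an eigenvalue of $U$, since
$f(\omega)=-1$ would give
$|\nu(\omega)+\frac12|=\frac12|f(-\omega)|=\frac12$, contrary to \eqref{nu}.

Thus $K=(I-U)(I+U)^{-1}$ is a real skew-symmetric polynomial in $Q$. It is
nonzero because $R$ is not diagonal. We have $G=(I+U)/2$, so
$\gamma((1+\gamma)G-I)=0.28I+1.68U$, which proves \eqref{embed}.

Now set $p=2/\gamma=10/7$ and
\[
A=\tfrac37I+pK,\qquad\text{so that}\qquad
C=\tfrac3{14}I,\quad S=\tfrac3{14}I+pK .
\]
All eigenvalues of $C$ and $S$ have real part $3/14>0$, and
\begin{equation}
\sigma I+C=pI,\quad \sigma I-C=I,\quad
\sigma I+S=p(I+K),\quad \sigma I-S=I-pK .
\label{shifts}
\end{equation}

\emph{Step 3: proof of (i).} Put $D=(I+F)/p$ and $\tilde D=(I+\tilde F)/p$.
These diagonal matrices have the entry $\gamma$ at indices $0$ and $4$, the
entry $0$ or $\gamma$ at index $2$, and zeros elsewhere. By \eqref{shifts},
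$\M(\sigma;F,\tilde F)=GD(\tilde D-K)$. As $KG=I-G$,
\[
G^{-1}\M(\sigma;F,\tilde F)G=D\bigl((I+\tilde D)G-I\bigr).
\]
The rows of this matrix outside $\Omega$ vanish, so its nonzero eigenvalues
are those of its principal submatrix $B$ on $\Omega$. By \eqref{embed}, the
first and last rows of $B$ are those of $R$. There are three possibilities for
the middle row.
\begin{itemize}
\item If $D_{22}=0$, it is zero for either value of $\tilde D_{22}$. The
eigenvalues of $B$ are $0,z,\bar z$, and $|z|<1$.
\item If $D_{22}=\tilde D_{22}=\gamma$, then $B=R$. For $\chi$, the
inequalities of Lemma \ref{lem:cubic} read $1.28<1.96$ and $0.864<0.9936$.
\item If $D_{22}=\gamma$ and $\tilde D_{22}=0$, it is the middle row of
$\gamma(G_\Omega-I)=(R-\gamma^2I)/(1+\gamma)$. By linearity of the determinant
in that row,
\begin{align*}
(1+\gamma)\det(\lambda I-B)&=\chi(\lambda)+\gamma(\lambda+\gamma)\psi(\lambda)\\
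&=2.4\lambda^3+4.28\lambda^2+3.788\lambda+1.844 .
\end{align*}
The inequalities of Lemma \ref{lem:cubic} read $6.124<6.188$ and
$1.19888<2.359664$.
\end{itemize}
So $\rho(B)<1$ in every case.

\emph{Step 4: proof of (ii).} Define
\[
h(\e)=\gamma\,(e_0,0,e_2^+,0,e_4,0,0,0)^T .
\]
If $\|\e\|_\infty\le1$, then $\e+|\x^*+\e|-|\x^*|=p\,h(\e)$. Let $\e,\bu,\e'$
be the errors of $\x^{(k)},\x^{(k+\frac12)},\x^{(k+1)}$. By \eqref{shifts}, as
long as $\|\e\|_\infty,\|\bu\|_\infty\le1$, the scheme \eqref{alg3} is
\[
\bu=h(\e)-K\e,\qquad (I+K)\e'=h(\bu).
\]
In the variable $\w=(I+K)\e$, this becomes
\begin{equation}
\e=G\w,\qquad \bu=h(\e)+\e-\w,\qquad \w'=h(\bu).
\label{hom}
\end{equation}
Regard \eqref{hom} as a map $\w\mapsto\w'$ on all of $\mathbb{R}^8$. It
commutes with multiplication by positive scalars. If $\w_1,\w_2,\w_3$ is a
cycle of period three of this map, then $\x^*+\tau G\w_j$, $j=1,2,3$, is such
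a cycle of Algorithm 3 for every sufficiently small $\tau>0$. It remains to
find one.

Let $\w$ vanish outside $\Omega$ and have $w_2\ge0$. The vector $\w'$ has the
same two properties. By \eqref{embed},
$(R\w_\Omega)_j=\gamma((1+\gamma)e_j-w_j)$ for $j\in\Omega$. Hence
\[
w_0'=(R\w_\Omega)_0,\qquad w_4'=(R\w_\Omega)_4,\qquad
w_2'=\gamma(\gamma e_2^++e_2-w_2)^+=\bigl((R\w_\Omega)_2\bigr)^+ .
\]
The last equality is immediate for $e_2\ge0$. For $e_2<0$ both of its sides
vanish, because $w_2\ge0$. In the coordinates
\[
\zeta=\iota(\alpha+\iota\beta)(w_0-\iota w_4)\in\mathbb{C},\qquad y=w_2\ge0,
\]
we have $\re\zeta=-\beta w_0+\alpha w_4$, and the map is
\[
(\zeta,y)\longmapsto\bigl(z\zeta+\kappa y,\ (\re\zeta+ry)^+\bigr).
\]
By \eqref{kappa}, $\re q=0$, $\re(zq)=1$, $\re(z^2q)+r=3r<0$ and
$z^3q+\kappa=q$. Therefore
\[
(q,0)\longmapsto(zq,0)\longmapsto(z^2q,1)\longmapsto(q,0),
\]
and these three points are distinct.
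\end{proof}

\noindent\textbf{Remark}. The iteration map in this example is piecewise
affine, hence semismooth, and its limiting Jacobians at $\x^*$ belong to
$\mathfrak M$. So the example also contradicts \cite[Proposition 3.1]{Gu}, in
the form stated there. The use of that proposition is the invalid step in the
published proof of Assertion A.

\section{Conclusions}
\label{sec5}
The Picard-CSCS theorem of \cite{Gu} holds as stated, and follows from one
comparison with the exact Picard step. The spectral radius condition of
\cite{Gu} for the nonlinear CSCS-like method guarantees local convergence when
the solution has no zero component, but can fail to do so when it has a single
one. A bound on products of the iteration matrices is sufficient in all cases,
and its proof needs only the exact identity of Lemma \ref{lem:sign}. In
particular, the norm criterion of \cite{Gu} remains valid.

\begin{thebibliography}{99}
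\bibitem{BY} Z.-Z. Bai and X. Yang, \emph{On HSS-based iteration methods for
weakly nonlinear systems}, Appl. Numer. Math., 2009, 59, 2923--2936.

\bibitem{Ela} S. Elaydi, \emph{An Introduction to Difference Equations}, 3rd
ed., Springer, New York, 2005.

\bibitem{Gu} X.-M. Gu, T.-Z. Huang, H.-B. Li, S.-F. Wang and L. Li, \emph{Two
CSCS-based iteration methods for solving absolute value equations}, J. Appl.
Anal. Comput., 2017, 7, 1336--1356. arXiv:1404.1678.

\bibitem{Hal} P. R. Halmos, \emph{Normal dilations and extensions of
operators}, Summa Brasil. Math., 1950, 2, 125--134.

\bibitem{HAN} M. A. Hassouneh, E. H. Abed and H. E. Nusse, \emph{Robust
dangerous border-collision bifurcations in piecewise smooth systems}, Phys.
Rev. Lett., 2004, 92, 070201.

\bibitem{HMHKP} M. Hlad\'{\i}k, H. Moosaei, F. Hashemi, S. Ketabchi and P. M.
Pardalos, \emph{An overview of absolute value equations: from theory to
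solution methods and challenges}, arXiv:2404.06319.

\bibitem{MM} O. L. Mangasarian and R. R. Meyer, \emph{Absolute value
equations}, Linear Algebra Appl., 2006, 419, 359--367.

\bibitem{MXW} S.-X. Miao, X.-T. Xiong and J. Wen, \emph{An inexact Picard
iteration method for absolute value equation}, arXiv:1509.09102.

\bibitem{Ng} M. K. Ng, \emph{Circulant and skew-circulant splitting methods
for Toeplitz systems}, J. Comput. Appl. Math., 2003, 159, 101--108.

\bibitem{Nic} N. K. Nichols, \emph{On the convergence of two-stage iterative
processes for solving linear equations}, SIAM J. Numer. Anal., 1973, 10,
460--469.

\bibitem{OR} J. M. Ortega and W. C. Rheinboldt, \emph{Iterative Solution of
Nonlinear Equations in Several Variables}, Academic Press, New York, 1970.

\bibitem{RS} G.-C. Rota and W. G. Strang, \emph{A note on the joint spectral
radius}, Indag. Math., 1960, 22, 379--381.

\bibitem{Sal} D. K. Salkuyeh, \emph{The Picard-HSS iteration method for
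absolute value equations}, Optim. Lett., 2014, 8, 2191--2202.

\bibitem{Sim} D. J. W. Simpson, \emph{The stability of fixed points on
switching manifolds of piecewise-smooth continuous maps}, arXiv:1612.02932.

\bibitem{Zha} J.-J. Zhang, \emph{The relaxed nonlinear PHSS-like iteration
method for absolute value equations}, Appl. Math. Comput., 2015, 265,
266--274.

\bibitem{ZQ} M.-Z. Zhu and Y.-E Qi, \emph{The nonlinear HSS-like iteration
method for absolute value equations}, arXiv:1403.7013.
\end{thebibliography}

\end{document}
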